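# A SHORT PROOF OF THE ERROR BOUND FOR DEEP DIFFERENTIAL DYNAMIC PROGRAMMING

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The Deep Differential Dynamic Programming (D3P) planner of Zhu et al. (2023) updates a sequence of continuous actions using only first derivatives of a model. Their main theorem bounds the action error after one update by a quadratic term plus a linear term in the previous errors. Its proof compares the update with a Newton step for horizon two and then merges stages to reach longer horizons. We prove the theorem from two Lipschitz estimates and the triangle inequality, under the same assumptions, for every horizon and dimension. The constants are explicit: the quadratic coefficient can be any positive number, and the linear coefficient is proportional to a bound on second derivatives. As in the original proof, the linear coefficient also depends on the planner's value gaps and on the action gradients it divides by. We show that the dependence on these gradients is necessary and that our bound has the right order in them. In particular, the inequality does not imply that the planner converges.

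## 1 INTRODUCTION

Planning in a continuous action space is often done by improving a candidate trajectory locally. Differential dynamic programming (DDP) does so with a backward pass that computes feedback gains and a forward pass that applies them. Zhu et al. (2023) introduced D3P, a variant that needs no Hessians. Their Theorem 1 states that one update $a\mapsto a'$ satisfies

$$\|a'_h-a_h^*\|\le C\sum_{k=1}^H\|a_k-a_k^*\|^2+B\sum_{k=1}^H\|a_k-a_k^*\|,\qquad h=1,\dots,H.\tag{1}$$

Here $a^*$ is an optimal action sequence, $C$ scales with the Lipschitz and smoothness constants of the model, and $B$ scales with its second derivatives.

The original argument (their equations (20)–(69) and two lemmas) faces two difficulties. (1) It must control the difference between the Hessian of a squared surrogate objective and a product of gradients. (2) It must carry that comparison through the Bellman recursion, which it does by building a shorter problem with a merged reward.

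Both can be avoided. At the last timestep the planner divides by the action gradient of the reward, and this gradient vanishes on the optimal trajectory. Its size therefore gives a *lower* bound on the current error. The length of the update has an elementary *upper* bound. Comparing the two gives (1).

The original statement does not list everything its constants depend on, but its proof does. The constants in equations (55)–(57) of Zhu et al. (2023) contain $1/Q_a^2$ at the current trajectory, and by their Lemma 2 the linear coefficients also contain the gap $V_{\max}-Q$. Our $B$ depends on these same quantities, and our $C$ depends on neither. With both constants independent of the trajectory, (1) is false.

This paper makes three contributions. (1) It gives a short, self-contained proof of the theorem with explicit constants. (2) It obtains the bound for the planner without feedback from the same argument. (3) It shows that the order of $B$ is sharp for every horizon, and that the convergence claims made after the original theorem do not follow from it.

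## 2 RELATED WORK

**The D3P planner:** The algorithm, the assumptions and inequality (1) are due to Zhu et al. (2023), whose proof is the only earlier one we know. That proof also uses stationarity of the last optimal action, as the base point of an integral expansion. We use stationarity to bound the error from below.

**Convergence of DDP:** Local quadratic convergence of classical DDP was proved through its relation to Newton's method (Murray & Yakowitz, 1984; Pantoja, 1988) and through Bellman's principle (Shoemaker & Liao, 1990). Baumgärtner et al. (2023) find the linear rate of Gauss–Newton DDP by differentiating the iteration at a fixed point. These analyses concern updates that are regular at the optimum, whereas the D3P update is undefined there. The Lipschitz estimates for rollouts that we use are of a standard kind; see, for example, Section 3.1 of Roulet et al. (2022).

**Polyak steps:** For $H=1$, D3P is the step of Polyak (1969) with target value $V_{\max}$. Orabona & D'Orazio (2025) study this step through a squared surrogate and show that an unattainable target makes the optimum unstable. The negative results in Section 5 are versions of that phenomenon for D3P.

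None of these results is needed in our proofs.

## 3 PRELIMINARIES

**Control problem.** States lie in $\mathbb R^{d_x}$ and actions in $\mathbb R^{d_a}$. Given $x_1$, the goal is to maximize $\sum_{h=1}^H r(x_h,a_h)$ subject to $x_{h+1}=f(x_h,a_h)$. As (1) presupposes, a maximizer $a^*$ exists. Its states are $x_h^*$, with $x_1^*=x_1$.

**Bellman equation.** Set $V(x,H+1)=0$, and define

$$Q(x,a,h)=r(x,a)+V(f(x,a),h+1),\qquad V(x,h)=\sup_aQ(x,a,h).$$

**Notations.** Subscripts $x$ and $a$ on $f$ and $r$ denote derivatives, and gradients are row vectors. We use Euclidean norms and their operator norms. For a pair $z=(x,a)$, let $|z|=\max\{\|x\|,\|a\|\}$. The current, updated and optimal pairs at step $h$ are $z_h$, $z_h'$ and $z_h^*$. For a nonzero row vector $q$, let $q^+=q^\top/\|q\|^2$, so that

$$qq^+=1,\qquad \|q^+\|=1/\|q\|.$$

## 4 ERROR OF PLANNING IN CONTINUOUS ACTION SPACE

### 4.1 The D3P update

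The planner receives a trajectory $z_1,\dots,z_H$ of $f$ and the gaps $\Delta_h=V_{\max}-Q(x_h,a_h,h)$, where $V_{\max}$ exceeds the supremum of $Q$. Our theorem allows arbitrary real $\Delta_h$, so it also covers estimated or tuned gaps.

The backward pass starts from $V_x^{H+1}=0$. For $h=H,\dots,1$ it computes

$$\begin{gathered}
Q_a^h=r_a(z_h)+V_x^{h+1}f_a(z_h),\qquad Q_x^h=r_x(z_h)+V_x^{h+1}f_x(z_h),\\
k_h=-\Delta_h(Q_a^h)^+,\qquad K_h=(Q_a^h)^+Q_x^h,\qquad V_x^h=Q_x^h-Q_a^hK_h.
\end{gathered}\tag{2}$$

The forward pass starts from $x_1'=x_1$. For $h=1,\dots,H$ it computes

$$a_h'=a_h-k_h-K_h(x_h'-x_h),\qquad x_{h+1}'=f(x_h',a_h').\tag{3}$$

In the scalar setting of the original theorem, $q^+=1/q$, and (2)–(3) are exactly equations (20)–(23) of Zhu et al. (2023). Their vector form uses $(q^\top q)^{-1}q^\top$. Since $q^\top q$ has rank one, we read this inverse as the pseudoinverse, which gives $q^+$.

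### 4.2 The error bound

We use the two assumptions of Zhu et al. (2023).

**Assumption 1.** *The functions $f$ and $r$ are twice continuously differentiable, and everywhere*

$$\begin{gathered}
\|f_x\|+\|f_a\|+\|r_x\|+\|r_a\|\le L_1,\\
\|f_{xx}\|+\|f_{xa}\|+\|f_{aa}\|+\|r_{xx}\|+\|r_{xa}\|+\|r_{aa}\|\le L_2.
\end{gathered}$$

**Assumption 2.** *Every $Q_a^h$ computed by the planner is nonzero.*

Write $L=\max\{1,L_1\}$ and $M=\sup(\|r_{xa}\|+\|r_{aa}\|)\le L_2$. Choose any $m$ and $\Delta$ with

$$0<m\le\min_h\|Q_a^h\|,\qquad \Delta\ge\max_h|\Delta_h|.$$

Such numbers exist by Assumption 2. A run of the planner has finitely many iterations, so one choice serves for the whole run.

**Theorem 1.** *Under Assumptions 1 and 2, put*

$$\kappa=\frac{ML^{H-1}}{m},\qquad S=\frac{\Delta}{m}\Big(1+\frac{L^2}{m}\Big)^{H-1}.$$

*Then for every $C>0$, inequality (1) holds with*

$$B=\kappa\Big(S+\frac1{4C}\Big).$$

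Taking $C=L_1+L_2$ gives the original theorem. The constant $C$ is then linear in the Lipschitz and smoothness constants. Since $1/C\le1/L_1$, the constant $B$ is at most the second-derivative bound $M$ times a factor depending only on $L_1,H,m,\Delta$. The current trajectory need not be close to the optimum.

In the proof (Appendix A.1), $1/\kappa$ is the lower bound on the current error and $S$ is the upper bound on the update. Feedback affects the argument only through $S$, which gives the following.

**Corollary 1.** *Suppose the planner is run with $K_h=0$ in both passes, and Assumptions 1 and 2 hold for this run. Then Theorem 1 holds with $S$ replaced by $\Delta/m$.*

Thus the additional error term in Corollary 1 of Zhu et al. (2023) is not needed for a bound of the form (1).

## 5 SHARPNESS

This section answers two questions. (1) Can the dependence on $m$ be removed or improved? (2) Does the bound imply convergence? The proof of Theorem 1 does not use either answer.

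**Can the dependence on $m$ be improved?** Its order cannot, for any horizon. Let $\phi(t)=\sqrt{1+t^2}-1$ and consider the scalar problem

$$x_1=0,\qquad f(x,a)=\phi(a),\qquad r(x,a)=-\arctan x-\phi(a).\tag{4}$$

**Proposition 1.** *Fix $H\ge1$, $V_{\max}\ge2$ and $C>0$. Problem (4) satisfies Assumption 1, has the unique optimum $a^*=0$, and has $\sup Q<V_{\max}$. The update from $a_1=\dots=a_H=\varepsilon>0$ satisfies Assumption 2. Take $m=\min_h|Q_a^h|$ and $\Delta=\max_h\Delta_h$. As $\varepsilon\to0$, we have $m\sim\varepsilon$ and $\Delta\to V_{\max}$, and the least $B$ for which this update satisfies (1) obeys*

$$\Big(\frac1H-o(1)\Big)\frac{\Delta}{m^{H+1}}\le B\le\big(27^{H-1}+o(1)\big)\frac{\Delta}{m^{H+1}}.$$

The upper bound is the one from Theorem 1. The lower bound shows that no fixed pair $(C,B)$ works for all admissible trajectories, even in an arbitrarily small neighbourhood of the optimum.

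**Does the bound imply convergence?** After their theorem, Zhu et al. (2023) interpret (1) as at least linear convergence from a good initialization. That inference needs $B$ to be small, which the theorem does not assert. With a fixed target above the supremum of $Q$, the conclusion fails.

**Proposition 2.** *Suppose Assumptions 1 and 2 hold and $\Delta_1\ge\eta>0$ at every iteration, as happens when $V_{\max}\ge\sup Q+\eta$. Then every update (2)–(3) moves the first action by at least $\eta/L_1$. Hence the iterates do not converge.*

The implementation of Zhu et al. (2023) selects the gap by a grid search on the planning objective and stops after a few iterations. Proposition 2 makes no claim about its empirical performance.

## 6 CONCLUSIONS AND FUTURE WORK

The D3P error bound follows from stationarity of the last optimal action and a bound on the length of the update. This argument gives explicit constants, with the correct order in the smallest action gradient. A convergence guarantee would need a different update or a gap that shrinks along the run, and finding a suitable rule is a natural next question.

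## REFERENCES

Katrin Baumgärtner, Florian Messerer, and Moritz Diehl. Local convergence behaviour of generalized Gauss-Newton multiple shooting, single shooting and differential dynamic programming. *arXiv:2301.04047*, 2023.

D. M. Murray and S. J. Yakowitz. Differential dynamic programming and Newton's method for discrete optimal control problems. *Journal of Optimization Theory and Applications*, 43(3):395–414, 1984.

Francesco Orabona and Ryan D'Orazio. New perspectives on the Polyak stepsize: Surrogate functions and negative results. *arXiv:2505.20219*, 2025.

J. F. A. De O. Pantoja. Differential dynamic programming and Newton's method. *International Journal of Control*, 47(5):1539–1553, 1988.

B. T. Polyak. Minimization of unsmooth functionals. *USSR Computational Mathematics and Mathematical Physics*, 9(3):14–29, 1969.

Vincent Roulet, Siddhartha Srinivasa, Maryam Fazel, and Zaid Harchaoui. Complexity bounds of iterative linear quadratic optimization algorithms for discrete time nonlinear control. *arXiv:2204.02322*, 2022.

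C. Shoemaker and L. Liao. Proof of the quadratic convergence of differential dynamic programming. Technical report, Cornell University, Operations Research and Industrial Engineering, 1990.

Jinhua Zhu, Yue Wang, Lijun Wu, Tao Qin, Wengang Zhou, Tie-Yan Liu, and Houqiang Li. Making better decision by directly planning in continuous control. In *International Conference on Learning Representations*, 2023.

## A PROOF OF THEOREM

### A.1 Proof of Theorem 1

By the mean value inequality, $f$ is $L$-Lipschitz and $r_a$ is $M$-Lipschitz with respect to $|\cdot|$. Let $e=\max_k\|a_k-a_k^*\|$.

*Lower bound on the error.* We have $|z_1-z_1^*|\le e$ and $|z_{h+1}-z_{h+1}^*|\le\max\{L|z_h-z_h^*|,e\}$, so $|z_H-z_H^*|\le L^{H-1}e$. The action $a_H^*$ maximizes $r(x_H^*,\cdot)$, so $r_a(z_H^*)=0$. Since $Q_a^H=r_a(z_H)$,

$$m\le\|r_a(z_H)-r_a(z_H^*)\|\le ML^{H-1}e,\qquad\text{that is,}\qquad 1\le\kappa e.\tag{5}$$

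*Upper bound on the update.* Since $qq^+=1$, equation (2) gives $V_x^h=0$ for all $h$. Hence $Q_x^h=r_x(z_h)$ and $Q_a^h=r_a(z_h)$ have norm at most $L$, and in particular $m\le L$. Put $d_h=|z_h'-z_h|$. By (3), $d_1\le\Delta/m$ and

$$\|x_{h+1}'-x_{h+1}\|\le Ld_h,\qquad \|a_{h+1}'-a_{h+1}\|\le\frac{\Delta+L^2d_h}{m}.$$

As $L\le L^2/m$, the last fraction bounds $d_{h+1}$. By induction,

$$d_h\le\frac{\Delta}{m}\Big(1+\frac{L^2}{m}\Big)^{h-1}\le S.\tag{6}$$

*Comparison.* From $(2Ce-1)^2\ge0$ we get $e\le Ce^2+1/(4C)$. The triangle inequality, (6) and (5) now give

$$\|a_h'-a_h^*\|\le e+S\le Ce^2+\Big(S+\frac1{4C}\Big)\le Ce^2+\Big(S+\frac1{4C}\Big)\kappa e=Ce^2+Be.$$

A maximum of nonnegative numbers is at most their sum, so (1) follows. □

**Remark 1 (other constants).** By (5) we also have $e+S\le\kappa e(e+S)$. So (1) holds with $C=\kappa$ and $B=\kappa S$ as well. In this form $B$ is proportional to the product $M\Delta$ of curvature and gap, like the remainders in the original proof.

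**Remark 2 (other value gradients).** The identity $V_x^h=0$ for $h\le H$ is needed only to bound $Q_x^h$, because $m\le L$ already follows from the last step. If $V_x^2,\dots,V_x^H$ are replaced by other vectors, such as exact value gradients, the proof applies once $L$ is enlarged to bound every $\|Q_x^h\|$. It also applies when the last reward is replaced, in both the objective and the planner, by a critic with the same derivative bounds.

### A.2 Proof of Corollary 1

We still have $Q_a^H=r_a(z_H)$, so (5) holds. In place of (6), use $\|a_h'-a_h\|=\|k_h\|\le\Delta/m$. The comparison step is unchanged. □

## B PROOFS FOR SECTION 5

### B.1 Proof of Proposition 1

The first two derivatives of $\phi$ and of $\arctan$ are bounded by $1$ in absolute value, and $\phi''(0)=1$. So Assumption 1 holds with $L_1=L_2=3$, and $M=1$. The return from state $x$ at step $h\le H$ is

$$-\arctan x-\sum_{k=h}^H\phi(a_k)-\sum_{k=h}^{H-1}\arctan\phi(a_k).$$

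Since $\phi\ge0$ with equality only at $0$, the zero actions are its unique maximizer. Thus $a^*=0$, $V(x,h)=-\arctan x$, and

$$Q(x,a,h)=-\arctan x-\phi(a)-\mathbf 1_{h<H}\arctan\phi(a)\le\pi/2<V_{\max}.$$

Write $v=V_{\max}$. On the given trajectory $x_1=0$ and $x_h=\phi(\varepsilon)$ for $h\ge2$. As in Appendix A.1, $Q_a^h=r_a(z_h)$ and $Q_x^h=r_x(z_h)$. Hence $Q_a^h=-\phi'(\varepsilon)\ne0$, and as $\varepsilon\to0$,

$$m=\phi'(\varepsilon)\sim\varepsilon,\qquad Q_x^h\to-1,\qquad \Delta_h\to v.$$

The update (3) reads

$$a_h'=\varepsilon-\frac{\Delta_h-Q_x^h(x_h'-x_h)}{m}.$$

So $a_1'\sim-v/\varepsilon$. If $a_h'\sim-v\varepsilon^{-h}$ with $h<H$, then $x_{h+1}'-x_{h+1}=\phi(a_h')-\phi(\varepsilon)\sim v\varepsilon^{-h}$, and therefore $a_{h+1}'\sim-v\varepsilon^{-h-1}$. By induction, (1) at $h=H$ requires

$$(1+o(1))\,v\varepsilon^{-H}\le CH\varepsilon^2+BH\varepsilon,$$

which is the lower bound. For the upper bound, apply Theorem 1 with $\kappa=3^{H-1}/m$ and $S\sim9^{H-1}\Delta/m^H$. □

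### B.2 Proof of Proposition 2

Since $x_1'=x_1$ and $Q_a^1=r_a(z_1)$, equation (3) gives

$$\|a_1'-a_1\|=\frac{\Delta_1}{\|r_a(z_1)\|}\ge\frac{\eta}{L_1}.$$

The successive first actions therefore do not form a Cauchy sequence. □
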